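# WHY DEEP MCPC GENERALIZES AT ANY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo predictive coding (MCPC) trains a layered generative model by Langevin inference and Hebbian updates. For one linear layer, a recent analysis finds a critical data size past which the network stops fitting the noise in its training set. That size is proportional to the data dimension $n$ and free of the width. We prove that the same scaling governs the likelihood gap of deep nonlinear networks. Fix the depth, take ReLU, tanh or a similar activation, and let the data have Gaussian concentration. With $N\ge Cn$ examples, training and held-out log-likelihoods agree to $\varepsilon$ nats per dimension. This holds at once for all networks, of all widths, that have loss of order $n$ and a stable Langevin step, so no stopping time is needed. The order $n$ is optimal. For ReLU networks both ingredients of MCPC matter. Without sampling, stable networks can memorize $e^{\Omega(n)}$ points. Without the step constraint, maximum likelihood does memorize that many. The proof turns the likelihood into a smooth minimization and shows that only $O(n^2)$ of its parameters can adapt to the noise.

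## 1 INTRODUCTION

A predictive coding (PC) network explains its input from the top down, and both its activities and its weights follow local prediction errors (Rao and Ballard, 1999). Monte Carlo predictive coding (MCPC; Oliviers et al., 2024) injects noise into the activities. Inference becomes a Langevin chain with a finite step, and learning fits a deep latent Gaussian model (Rezende et al., 2014). A wide enough model of this kind can put a mode on every training point. Why should training not end there?

The paper *Why MCPC generalizes* (Anonymous, 2026) answers this for one linear layer. The finite step sets a threshold on the data spectrum. Past a data size proportional to the dimension $n$, no finite-sample direction survives, whatever the width. Deep and nonlinear networks are left open there, although the likelihood gap of its tanh decoder is seen to fall with the data size. The linear case is weak evidence about them. A linear model is an $n\times n$ covariance at every width, while a nonlinear one gains new functions with every unit.

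**Three questions.**

**Q1** Does a deep nonlinear MCPC network have a critical data size that is free of its width? (§§3.2–3.5)

**Q2** How does that size grow with the dimension? (§§3.5, 4)

**Q3** Is it the sampling or the finite step that provides it? (§4)

**The idea.** A stable step bounds the spectral norm of every layer. Then only $O(n)$ units can respond strongly to one input. Sampling noise rounds off the activation, so the other units respond linearly. The strongly responding units may differ from input to input. We show that they split into a fixed core of $O(n)$ units and a remainder whose effect on the core takes only $e^{o(n)}$ distinguishable values. So few values cannot tell a training point from a fresh one. This leaves $O(n^2)$ parameters to be set against $nN$ observed numbers.

**Contribution.** (i) We prove that $O(n)$ examples close the likelihood gap per dimension, at every fixed depth and uniformly in width (Thm. 3.4; Q1). (ii) The order $n$ is necessary (Q2). (iii) For ReLU networks, removing either the sampling or the step constraint makes the critical size exponential (Thm. 4.1; Q3).

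Table 1: **Critical data size at unlimited width** (ReLU, two latent layers, Gaussian data, small fixed tolerance).

| arm | loss | networks allowed | critical size |
|---|---|---|---|
| PC | minimum energy | stable at step $\eta$ | $e^{\Omega(n)}$ |
| exact inference | likelihood | all | $e^{\Omega(n)}$ |
| MCPC | likelihood | stable at step $\eta$ | $\Theta(n)$ |

**Known, and new.** Linear generative models change behaviour at $N\asymp n$ (Anonymous, 2026; Maillard and Goldt, 2026). For concentrated data, a Lipschitz class with $p$ parameters generalizes from about $p/n$ examples (Bubeck and Sellke, 2021), which grows with width. Norm-based bounds for general activations use Frobenius or $(2,1)$ norms (Bartlett et al., 2017; Golowich et al., 2018; Magen and Shamir, 2023), and stability does not control these. Spectral norms alone fail for ReLU predictors, and suffice for shallow analytic ones and for power activations (Vardi et al., 2022). Those results concern a network's output. A likelihood instead integrates over all hidden states and is dominated by exponentially rare ones. To our knowledge Thm. 3.4 is the first width-free bound for deep latent-variable likelihoods under spectral norms alone, and its order in $n$ is sharp.

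## 2 MODEL AND ALGORITHM

### 2.1 A deep nonlinear predictive coder

The observation is $z^0=y\in\mathbb R^n$, and the latent layers $z^1,\dots,z^L$ have arbitrary widths. With independent standard Gaussian vectors $\xi^l$,

$$z^L=b_L+\xi^L,\qquad z^l=b_l+W_lf(z^{l+1})+\xi^l\quad(0\le l<L).$$

Stack the latents into $z\in\mathbb R^d$, collect $W_1,\dots,W_{L-1}$ into a block shift $T$, and pad $W_0$ with zeros. Then $z=b+Tf(z)+\xi$ determines $z=z(\xi)$. The generator and the energy are

$$G(\xi)=b_0+W_0f(z(\xi)),\qquad F(z;y)=\tfrac12|y-b_0-W_0f(z)|^2+\tfrac12|z-b-Tf(z)|^2 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathbb B^k$ for the unit ball of $\mathbb R^k$.

### 2.2 Sampled inference, and two losses

MCPC runs the chain $z\leftarrow z-\eta\nabla_zF+\sqrt{2\eta}\,\xi$. It moves $W_l$ along the sampled average of $r_lf(z^{l+1})^\top$, where $r_l=z^l-b_l-W_lf(z^{l+1})$ is the prediction error. PC minimizes $F$ instead of sampling. The two methods are scored by

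$$\mathcal L(y)=-\log\mathbb E\,e^{-|y-G(\xi)|^2/2}\qquad\text{and}\qquad\mathcal E(y)=\min_zF(z;y).$$

The first is the negative log-likelihood less $\frac n2\log2\pi$.

With $D_z=\operatorname{diag}f'(z)$, the Gauss–Newton Hessian of $F$ is

$$H(z)=D_zW_0^\top W_0D_z+(I-TD_z)^\top(I-TD_z).$$

Fix $\alpha>0$. A network is **$\eta$-stable** if $\eta\lambda_{\max}(H(z))<2$ at some state whose slopes $f'(z_i)$ are all at least $\alpha$. For a linear network this is the stability hypothesis of Anonymous (2026, Thm. 3.2). For leaky ReLU it can be checked at any one state off the kinks. For ReLU and tanh it follows from the usual condition $\eta\sup_z\lambda_{\max}(\nabla^2F)<2$, by taking $z>0$ or $z=0$ respectively.

### 2.3 How memorization is measured

Let $y_1,\dots,y_N$ be independent training points, and let $y_a'$ be a fresh copy of $y_a$. Define

$$\Delta_{\mathcal L}=\frac1{nN}\sum_{a=1}^N\big|\mathcal L(y_a)-\mathbb E_{y_a'}\mathcal L(y_a')\big|,$$

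and $\Delta_{\mathcal E}$ likewise. For identically distributed data, $\Delta$ dominates the **gap**, the held-out minus the training loss per dimension. Anonymous (2026, App. E.10) reads nonlinear memorization from the gaps of $\mathcal L$ and $\mathcal E$. A small $\Delta$ says more, since most training points must then individually look like fresh ones.

## 3 THE ANALYSIS AT UNLIMITED WIDTH

### 3.1 Three assumptions

Fix the depth $L$ and a constant $B\ge1$.

(i) The activation is 1-Lipschitz and $f'$ has total variation at most $B$. ReLU, leaky ReLU, softplus and tanh qualify.

(ii) Each $y_a$ has $|\mathbb Ey_a|\le B\sqrt n$, and $\mathbb Ee^{t(\psi(y_a)-\mathbb E\psi(y_a))}\le e^{B^2t^2/2}$ for all 1-Lipschitz $\psi$ and all $t$. Gaussians with bounded covariance and their Lipschitz images qualify. The laws may differ with $a$, so arbitrary signals of norm $O(\sqrt n)$ plus Gaussian noise qualify too.

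(iii) The network lies in the class $\mathcal W_{\mathcal L}$ defined by $\max_l\|W_l\|\le B$ and $\mathcal L(0)\le Bn$. Widths and biases are otherwise free. The second condition only excludes models centred far from the data. The class $\mathcal W_{\mathcal E}$ uses $\mathcal E(0)\le Bn$ instead.

The proofs not given here are in App. B.

### 3.2 Step one — a stable step bounds the weights

**Proposition 3.1.** An $\eta$-stable network has $\|W_l\|^2<2/(\alpha^2\eta)$ for all $l$. If $f'\ge\alpha$ almost everywhere, then after any Langevin step, stable or not, $\operatorname{Cov}(r_l)\succeq2\eta\alpha^2W_lW_l^\top$.

*Proof.* The diagonal block of $H(z)$ at layer $l+1$ is $I+DW_l^\top W_lD$ with $D\succeq\alpha I$ diagonal, and $\|W_lD\|\ge\alpha\|W_l\|$. For the second claim, condition on the previous state. The coordinates of $z$ are then independent with variance $2\eta$, so $\operatorname{Var}f(z_i)\ge2\eta\alpha^2$. Apply the law of total covariance. ∎

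So the norm bound in (iii) follows from stability. For leaky activations it also follows from bounded prediction-error covariance. Neither route needs the chain to mix.

### 3.3 Step two — the likelihood is a smooth minimum

A **$\kappa$-landscape** is a function on $\mathbb B^n$ of the form

$$\Phi(y)=\min_{x\in\mathbb B^{d'}}Q(y,x),\qquad Q(y,x)=\langle p,Mp\rangle,\qquad p=p(y,x)=(y,1,x,g(x)).$$

Here $d'$ is arbitrary, $M$ is symmetric with $\|M\|\le1$, and $g$ acts coordinatewise with

$$g_i(0)=0,\qquad|g_i'(t)|\le\min\{1,\kappa\sqrt n\,|t|\}.\tag1$$

**Theorem 3.2** (Reduction to landscapes). Assume (i). For every $\varepsilon>0$ there are $\rho\ge3B$, $K$ and $\kappa$, depending only on $(L,B,\varepsilon)$, with the following property for $n\ge K$. For every network in $\mathcal W_{\mathcal L}$ and every probability measure $\pi$ on $\{|y|\le3B\sqrt n\}$, some $\kappa$-landscape satisfies

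$$\int\Big|\frac{\mathcal L(y)}n-K\,\Phi\Big(\frac y{\rho\sqrt n}\Big)\Big|\,d\pi(y)\le\varepsilon .$$

If $f'$ is $B$-Lipschitz, the same holds for $\mathcal E$ on $\mathcal W_{\mathcal E}$.

The likelihood needs no smoothness of $f$, because the noise supplies it.

### 3.4 Step three — how many parameters matter

**Theorem 3.3** (Regularity of landscapes). For all $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $C$ such that the following holds for $n\ge C$. There is a list of at most $e^{Cn^2}$ families $\Gamma$, each of at most $e^{\varepsilon^2n}$ functions on $\mathbb B^n$ that are $O(1)$-Lipschitz. Every $\kappa$-landscape has a listed family $\Gamma$ and reals $c_\psi$ with

$$\sup_{y\in\mathbb B^n}\Big|\Phi(y)-\min_{\psi\in\Gamma}\big(\psi(y)+c_\psi\big)\Big|=O(\varepsilon).\tag2$$

The $O$-constants are absolute.

The offsets $c_\psi$ are exponentially many and may depend on the data in any way. They absorb the unlimited width. The next proof never has to count them.

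### 3.5 Step four — the critical data size

**Theorem 3.4** (Main theorem). Assume (i) and (ii). For every $\varepsilon>0$ there is $C=C(L,B,\varepsilon)$ such that

$$n\ge C,\quad N\ge Cn\qquad\Longrightarrow\qquad\mathbb E\sup_{\mathcal W_{\mathcal L}}\Delta_{\mathcal L}\le\varepsilon .$$

If $f'$ is $B$-Lipschitz, the same holds for $\Delta_{\mathcal E}$ on $\mathcal W_{\mathcal E}$.

*Proof.* **Truncation.** By (ii), $\mathbb E|y_a|\le2B\sqrt n$ and $\mathbb P(|y_a|>3B\sqrt n)\le e^{-n/2}$. Both losses lie in $[0,c(n+|y|^2)]$ with $c=c(L,B)$ (App. B.1). Projecting all points onto the ball of radius $3B\sqrt n$ therefore changes the expected supremum by $O_{L,B}(e^{-n/4})$. The projection is 1-Lipschitz, so concentration is kept.

**Reduction.** Apply Thm. 3.2 with $\pi=\frac1{2N}\sum_a(\delta_{y_a}+\operatorname{Law}(y_a))$, and divide the data by $\rho\sqrt n$. This gives

$$\sup\Delta\le2\varepsilon+K\sup_\Phi\frac1N\sum_a|\Phi(y_a)-\mathbb E\Phi(y_a')|,$$

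with the supremum over all $\kappa$-landscapes. Every 1-Lipschitz function of a rescaled point is sub-Gaussian with variance proxy $1/n$.

**Concentration.** Apply Thm. 3.3 with accuracy $\varepsilon'=\varepsilon/K$ and constant $C'$. Put

$$Z_{\Gamma,a}(y)=\max_{\psi\in\Gamma}|\psi(y)-\mathbb E\psi(y_a)|.$$

The maximal inequality gives $\mathbb EZ_{\Gamma,a}(y_a)=O\big(\sqrt{\log(2|\Gamma|)/n}\big)=O(\varepsilon')$. By (2), $\Phi(y)$ is within $Z_{\Gamma,a}(y)+O(\varepsilon')$ of the number $\min_\psi(\mathbb E\psi(y_a)+c_\psi)$. Hence, whatever the offsets,

$$|\Phi(y_a)-\mathbb E\Phi(y_a')|\le Z_{\Gamma,a}(y_a)+O(\varepsilon').$$

Each $Z_{\Gamma,a}$ is $O(1)$-Lipschitz. So $\frac1N\sum_aZ_{\Gamma,a}(y_a)$ has variance proxy $O(1/(nN))$, and its expected maximum over the list is $O(\varepsilon'+\sqrt{C'n/N})$. For $N\ge C'n/\varepsilon'^2$ the total is $O(\varepsilon)$. Rescale $\varepsilon$. ∎

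**Corollary 3.5.** Let $n\ge C$ and $N\ge Cn$.

(a) **All training times.** Let $B^2\ge2/(\alpha^2\eta)$. Run MCPC with any initialization, learning rate, chain length and duration. The supremum of $\Delta_{\mathcal L}$ over all iterates that are $\eta$-stable and have $\mathcal L(0)\le Bn$ has expectation at most $\varepsilon$.

(b) **Learning.** Let the data be i.i.d. from $\mu$, and let $\hat p\in\mathcal W_{\mathcal L}$ minimize the training loss over the class to within $\varepsilon n$. Then

$$\mathbb E\,\mathrm{KL}(\mu\|\hat p)\le\inf_{p\in\mathcal W_{\mathcal L}}\mathrm{KL}(\mu\|p)+2\varepsilon n.$$

(c) **Clustered data.** If the data are i.i.d. from a mixture of $r$ laws satisfying (ii), the expected supremum of the absolute gap is at most $\varepsilon+c\sqrt{r/N}$, with $c=c(L,B)$.

*Proof.* (a) Use Prop. 3.1. (b) The expected held-out loss of $\hat p$ exceeds its expected training loss by at most $\varepsilon n$. For a fixed $p$ the two expectations are equal. (c) Apply the theorem given the cluster labels. Each cluster's mean loss lies in $[0,cn]$, and the label frequencies have expected $\ell_1$ error at most $\sqrt{r/N}$. ∎

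## 4 WHAT EACH INGREDIENT BUYS

**Theorem 4.1** (Sharpness and separations). Take ReLU, $L=2$, and i.i.d. data from $\mathcal N(0,I_n)$. Each statement holds with probability tending to one as $n\to\infty$.

(a) **Too few data.** If $N\le n/2$, some network with $\|W_l\|\le1$ and $\mathcal L(0)\le n$ has likelihood gap at least $1/10$.

(b) **No sampling.** If $N\le e^{c_1n}$, with $c_1>0$ absolute, some network with $\|W_l\|\le4$ and $\mathcal E(0)=0$ has energy gap at least $1/200$.

(c) **No step constraint.** If $N\le e^{n/4}$, every network whose training loss $\mathcal L$ is within $n/20$ of the infimum over all networks has likelihood gap at least $1/6$.

The networks in (a) and (b) have $\lambda_{\max}(H(z))\le25$ at every state, so they are stable for all $\eta<2/25$.

With Thm. 3.4 this proves Table 1. In (b) each memory is spread very thinly over many units that sit at their kinks. MAP inference can read such a code. Noise erases it.

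## 5 RELATED WORK, DISCUSSION AND CONCLUSIONS

**Related work.** Sieve maximum likelihood for deep generative models has nonparametric rates when the network size is restricted (Chae et al., 2023). An unrestricted decoder approaches a mixture fitted to the sample (Mattei and Frellsen, 2018), and Thm. 4.1(c) is an elementary quantitative form of that fact. Hidden noise aids covering bounds in Fathollah Pour and Ashtiani (2022), though those bounds grow with width. Vaintrob and Hänni (2026) compress mean-field Bayesian networks to polynomial width, with an exponent that grows with depth. Rauchwerger et al. (2026) compress dense networks by weak regularity. Thm. 4.1(b) adapts the kink mechanism of Vardi et al. (2022).

**Borrowed ideas.** The last step of Thm. 3.4 is the argument of Bubeck and Sellke (2021). Thm. 3.3 uses the pigeonhole of strong regularity lemmas (Tao, 2006), the greedy step of Frieze and Kannan (1999), and weighted majority (Littlestone and Warmuth, 1994). Its small covering sets follow the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Eldan (2018) also measures a nonlinear interaction by a Gaussian width. Thm. 3.2 uses the Föllmer drift (Föllmer, 1985; Lehec, 2013), scenario trees (Shapiro, 2006) and PAC-Bayesian smoothing (Catoni and Giulini, 2017).

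**Conclusions, answering Q1–Q3.** **A1.** A width-free critical size exists at every fixed depth. **A2.** It is linear in the dimension. Depth and nonlinearity change only the constant. **A3.** The finite step bounds the weights, and sampling rounds off the activation. ReLU networks need both. For smooth activations the step bound alone suffices, even for PC.

**Recommendation.** When the step is adapted to $\lambda_{\max}(H)$, track it. With $N\gg n$ and loss of order $n$, a gap of constant size per dimension can open only if the stable step becomes small.

**Limitations.** The proof gives a constant $C$ exponential in a power of $1/\varepsilon$, so it establishes a scaling law and no practical sample size. It controls the gap per dimension, which is weaker than the exact removal of fluctuation directions in the linear theory. Stability is a hypothesis, as it is there. We do not show that training preserves it or finds a good fit. Thm. 4.1 describes what the networks can represent and what maximum likelihood selects, and does not follow a training trajectory. No experiments were run.

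## A STANDARD TOOLS

**(T1) Concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\ell^2$. The maximum of $m$ centred variables with proxy $\sigma^2$ has mean at most $\sigma\sqrt{2\log m}$.

**(T2) Entropy inequality.** $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^\psi$ for probability measures $\nu,\gamma$.

**(T3) Gaussian comparison** (Adler and Taylor, 2007; Vershynin, 2018). If Gaussian processes $X,Y$ have equal means and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. A set of Gaussian width $w=\mathbb E\sup_x\langle\xi,x\rangle$ is covered by $\exp O(w^2/r^2)$ balls of radius $r$.

**(T4) Föllmer drift** (Föllmer, 1985; Lehec, 2013). Let $\nu$ have a positive, bounded, Lipschitz density $g$ relative to the standard Gaussian $\gamma$. There are a Brownian motion $\mathsf B$ and an adapted process $v$ with

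$$X=\mathsf B_1+\int_0^1v_t\,dt\sim\nu,\qquad\tfrac12\mathbb E\int_0^1|v_t|^2dt=\mathrm{KL}(\nu\|\gamma),\qquad v_t=\mathbb E[\nabla\log g(X)\mid\mathcal F_t].$$

## B THE THEORY, DERIVED

Apps. B.1–B.5 prove Thm. 3.2, Apps. B.6–B.7 prove Thm. 3.3, and App. B.8 proves Thm. 4.1. In B.1–B.5 the letter $c$ denotes constants that depend only on $L$ and $B$.

### B.1 Elementary bounds

Let $\varphi$ be coordinatewise and 1-Lipschitz. The equation $x=u+T\varphi(x)$ is solved uniquely from the top layer down. Two solutions satisfy $x-x'=u-u'+TD(x-x')$ for a diagonal contraction $D$, and $(TD)^L=0$. Therefore

$$|x-x'|\le c|u-u'|.\tag3$$

In particular $z(\cdot)$ and $G$ are $c$-Lipschitz. Write $P_h\psi(w)=\mathbb E\psi(w+\sqrt h\xi)$. Applying (T1) to each output coordinate gives

$$\mathbb E|G(w+\sqrt h\xi)-P_hG(w)|^2\le chn.\tag4$$

For every $\lambda$, the inequality $-\frac12|G|^2\le\frac12|\lambda|^2-\langle\lambda,G\rangle$ and (T1) give $\mathcal L(0)\ge\langle\lambda,\mathbb EG\rangle-c|\lambda|^2$. So $|\mathbb EG|^2\le cn$ on $\mathcal W_{\mathcal L}$. By Jensen's inequality,

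$$0\le\mathcal L(y)\le\tfrac12\mathbb E|y-G|^2\le c(n+|y|^2).\tag5$$

Also $0\le\mathcal E(y)\le2\mathcal E(0)+|y|^2$.

**Lemma B.1** (Least squares are landscapes). Let $\varphi_i(0)=0$, $|\varphi_i'|\le1$, and let $\varphi_i'$ be $\kappa_0$-Lipschitz. Let $\|A\|,\|P\|,\|P'\|\le K_0$, $|m|\le K_0\sqrt n$ and $\rho\ge1$. For $|y|\le\rho\sqrt n$,

$$\min_{|x|\le\rho\sqrt n}\tfrac12|Ay-m+Px+P'\varphi(x)|^2=18K_0^2\rho^2n\;\Phi\big(y/(\rho\sqrt n)\big)$$

for a $\kappa_0\rho$-landscape $\Phi$.

*Proof.* Put $g_i(t)=\frac12[\varphi_i(\rho\sqrt n\,t)/(\rho\sqrt n)-\varphi_i'(0)t]$, which satisfies (1). After dividing $x$ and $y$ by $\rho\sqrt n$, the residual is $\rho\sqrt n$ times a linear image of $(y,1,x,g(x))$. That linear map has norm at most $6K_0$. ∎

### B.2 A few samples serve all shifts

**Lemma B.2.** Let $\Psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^k$ be Lipschitz, and $\ell$-Lipschitz in its second argument. Let $\zeta,\xi,\xi_1,\dots,\xi_R$ be independent standard Gaussians, and put $\Psi_s(u,\xi)=\mathbb E_\zeta\Psi(u+\sqrt s\zeta,\xi)$. There is a random $X\ge0$ with $\mathbb EX\le k$ such that, for all $u$ at once,

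$$\Big|\frac1R\sum_r\Psi_s(u,\xi_r)-\mathbb E\Psi_s(u,\xi)\Big|^2\le\frac{4\ell^2}R\Big(\frac{|u|^2}{2s}+X\Big).$$

*Proof.* Let $e(w)=\frac1R\sum_r\Psi(w,\xi_r)-\mathbb E\Psi(w,\xi)$. By (T1), $\mathbb E\exp\langle\lambda,e(w)\rangle\le\exp(\ell^2|\lambda|^2/2R)$. Averaging over $\lambda\sim\mathcal N(0,\frac R{2\ell^2}I)$ gives $\mathbb E\exp(R|e(w)|^2/4\ell^2)\le2^{k/2}$. Set

$$X=\log\mathbb E_\zeta\exp\big(R|e(\sqrt s\zeta)|^2/4\ell^2\big),$$

so that $\mathbb EX\le k$ by Jensen. Apply (T2) to $\mathcal N(u,sI)$ and $\mathcal N(0,sI)$, and use Jensen once more. ∎

### B.3 The likelihood as a minimum on a tree

Let $1/h\ge2$ be an integer, $t_*=1/h-1$ and $\bar G=P_hG$. Take a rooted tree of depth $t_*$ with $R$ children per inner node. The root has position $0\in\mathbb R^d$. Each child adds an independent $\mathcal N(0,hI)$ vector to its parent's position.

A control $u$ puts a vector on each inner node and may depend on the whole tree. Along a root-to-leaf path, write $w_t$ for the positions, $u_t$ for the controls and $U_t=h\sum_{i<t}u_i$. Let $\operatorname{avg}$ be the average over paths. Define $|u|_*^2=h\sum_t\operatorname{avg}|u_t|^2$, so that $\operatorname{avg}|U_t|^2\le|u|_*^2$, and

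$$\mathcal V(y)=\min_u\ \tfrac12|u|_*^2+\tfrac12\operatorname{avg}\big|y-\bar G(w_{t_*}+U_{t_*})\big|^2 .$$

**Lemma B.3.** For a network in $\mathcal W_{\mathcal L}$ and $|y|\le3B\sqrt n$,

$$\mathbb E|\mathcal V(y)-\mathcal L(y)|\le cn\big(\sqrt h+1/(h\sqrt R)\big)+2.$$

*Proof.* **Upper bound.** Apply (T4) to $g=\exp(\mathcal L(y)-\frac12|y-G|^2)$. Then

$$\mathcal L(y)=\tfrac12\mathbb E\int_0^1|v_t|^2dt+\tfrac12\mathbb E|y-G(X)|^2 .$$

The drift is a martingale with $\mathbb E|v_1|^2\le c\,\mathbb E|y-G(X)|^2\le cn$. Its increments are orthogonal, so $\int_0^1\mathbb E|v_t-v_{h\lfloor t/h\rfloor}|^2dt\le chn$. Put $U=h\sum_{t<t_*}v_{th}$. Then

$$\mathbb E|X-\mathsf B_1-U|^2\le chn,\qquad h\sum_{t<t_*}\mathbb E|v_{th}|^2\le\mathbb E\int_0^1|v_t|^2dt .$$

Since $U$ is known at time $1-h$, (4) gives $\mathbb E|G(X)-\bar G(\mathsf B_{1-h}+U)|^2\le chn$.

Now grow the tree by drawing, at each node, $R$ conditionally independent continuations of the sequence $(\mathsf B_{th},v_{th})_t$. The Brownian increments are independent $\mathcal N(0,hI)$ vectors, so the tree has the right law. The control $u_t=v_{th}$ shows that $\mathbb E\mathcal V(y)\le\mathcal L(y)+c\sqrt h\,n$.

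**Lower bound.** Let $\varrho^2=\mathbb E|y-G|^2\le cn$ and $\psi=\frac12\min\{|y-G|^2,\varrho^2\}$. This function is $\ell$-Lipschitz with $\ell=c\sqrt n$. By (5), $\mathbb Ee^{-\psi}\le2e^{-\mathcal L(y)}$.

Put $\psi_t=-\log P_{(t_*-t)h}e^{-\psi}$, which is also $\ell$-Lipschitz, and $\bar\psi_t=P_h\psi_t$. Jensen and (4) give

$$\bar\psi_0(0)\ge\mathcal L(y)-\log2,\qquad\bar\psi_{t_*}\le\tfrac12|y-\bar G|^2+chn .$$

By (T2), $\psi_t(w)\le\frac h2|u|^2+P_h\psi_{t+1}(w+hu)$ for all $w,u$. Applying $P_h$ gives, at each node,

$$\bar\psi_t(w_t+U_t)\le\tfrac h2|u_t|^2+\mathbb E_\xi\,\bar\psi_{t+1}(w_t+U_{t+1}+\sqrt h\xi).$$

The shift $U_{t+1}$ is shared by the node's children. Given $w_t$, apply Lemma B.2 with $s=h$ to $\Psi(u,\xi)=\psi_{t+1}(w_t+u+\sqrt h\xi)$. It replaces $\mathbb E_\xi$ by the average over the children, with error at most $2\ell(|U_{t+1}|+\sqrt{X_t})/\sqrt R$ and $\mathbb EX_t\le1$.

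Average over paths and sum over $t$, at the minimizing control:

$$\mathcal L(y)-\log2\le\mathcal V(y)+chn+\frac{2\ell}{\sqrt R}\sum_{t<t_*}\big(|u|_*+\operatorname{avg}\sqrt{X_t}\big).$$

Comparison with $u=0$ gives $\mathbb E|u|_*^2\le\varrho^2$. So $\mathbb E(\mathcal L-\mathcal V)_+\le\log2+chn+cn/(h\sqrt R)$. Finally, $|\mathcal V-\mathcal L|=(\mathcal V-\mathcal L)+2(\mathcal L-\mathcal V)_+$. ∎

### B.4 Noise rounds off the activation

Let $\tilde f(t)$ be the average of $f$ over $[t-\delta,t+\delta]$. Then $|\tilde f'|\le1$, and $\tilde f'$ is $1/\delta$-Lipschitz. For a baseline $a\in\mathbb R^d$ define a smooth noiseless network by

$$\varphi_a(x)=\tilde f(a+x)-\tilde f(a),\qquad x_a(u)=u+T\varphi_a(x_a(u)),\qquad G_a(u)=W_0\varphi_a(x_a(u)).$$

**Lemma B.4.** There are $\delta$ and $R'$, depending only on $(L,B,h,\varepsilon)$, such that every $w\in\mathbb R^d$ has baselines $a_1,\dots,a_{R'}$ with

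$$\Big|\bar G(w+u)-\bar G(w)-\frac1{R'}\sum_rG_{a_r}(u)\Big|\le\varepsilon(|u|+\sqrt n)\qquad\text{for all }u.$$

*Proof.* **Removing the kinks.** Take the random baseline $a=a(\xi)=z(w+\sqrt h\xi)$. Let $x=x_a(u)$, $\chi=f-\tilde f$ and $r=\chi(a+x)-\chi(a)$.

The true displacement caused by $u$ solves $x^*=u+T[f(a+x^*)-f(a)]$. The vector $x$ solves the same equation with $u-Tr$ in place of $u$. By (3), the true change of output is within $c|r|$ of $G_a(u)$.

Condition on the noise in the layers above unit $i$. Then $x_i$ is fixed, and $a_i$ has density at most $h^{-1/2}$. Also $r_i=x_i\int_0^1\chi'(a_i+tx_i)dt$, and $\int\chi'^2\le2\int|\chi'|\le2B\delta$ by (i). So the conditional mean of $r_i^2$ is at most $2B\delta h^{-1/2}x_i^2$. Since $|x|\le c|u|$,

$$|\bar G(w+u)-\bar G(w)-\mathbb EG_{a(\xi)}(u)|\le c\,\delta^{1/2}h^{-1/4}|u|.\tag6$$

**Making room for Lemma B.2.** Fix $a$ and $s>0$. Define $Y(v,a)$ and $m(a)$ from the top layer down by

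$$Y=a+v+T[\tilde f(Y)-m(a)],\qquad m(a)=\mathbb E_\zeta\tilde f\big(Y(\sqrt s\zeta,a)\big).$$

Put $\Psi(v,a)=W_0[\tilde f(Y(v,a))-m(a)]$. By induction on the layers, $Y$, $m$ and $\Psi$ are $c$-Lipschitz.

The vector $Y^0=Y(\sqrt s\zeta,a)$ has mean $a$, and its coordinates have variance at most $cs$ by (T1). Subtracting the defining equations gives $Y(u+\sqrt s\zeta,a)-Y^0=x_{Y^0}(u)$. As $\Psi_s(0,a)=0$, it follows that $\Psi_s(u,a)=\mathbb E_\zeta G_{Y^0}(u)$.

Now $x=x_a(u)$ does not depend on $\zeta$. Coordinate $i$ of $\varphi_{Y^0}(x)-\varphi_a(x)$ has size at most $|x_i|\,|Y_i^0-a_i|/\delta$. So that vector has mean square norm at most $cs|u|^2/\delta^2$, and (3) gives

$$|\Psi_s(u,a)-G_a(u)|\le c\sqrt s\,|u|/\delta\qquad\text{for all }u,a.\tag7$$

**Sampling.** Apply Lemma B.2 to $(v,\xi)\mapsto\Psi(v,a(\xi))$ with $R'$ samples. Choose an outcome with $X\le n$ and put $a_r=a(\xi_r)$. With (6) and (7), the total error is at most

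$$c\big(\delta^{1/2}h^{-1/4}+\sqrt s/\delta+(sR')^{-1/2}\big)|u|+c\sqrt{n/R'} .$$

Choose $\delta$ small, then $s$ small, then $R'$ large. ∎

### B.5 Proof of Theorem 3.2

Let $\varepsilon\le1$. Choose $h$ and $R$ so that the bound of Lemma B.3 is at most $\varepsilon n$ for large $n$. By Fubini, (5) and Markov's inequality, some tree has

$$\int|\mathcal V-\mathcal L|\,d\pi\le3\varepsilon n,\qquad\operatorname{avg}|\bar G(w_{t_*})|^2\le cn .$$

Fix that tree. Replace $\bar G$ at each leaf by the approximation of Lemma B.4, and call the new minimum $\mathcal V'$. Comparison with $u=0$ shows that both problems have minimizers with $|u|_*\le c\sqrt n$. On that ball the residuals have root mean square at most $c\sqrt n$ and differ by at most $c\varepsilon\sqrt n$. So $|\mathcal V-\mathcal V'|\le c\varepsilon n$.

There are $\Omega=R^{t_*}R'$ smooth networks in all. Stack their states $x_a(U_{t_*})/\sqrt\Omega$ into one vector $x$. Let $\varphi$ act on each block as $\varphi_a(\sqrt\Omega\,\cdot)/\sqrt\Omega$, and write $u$ in orthonormal coordinates for $|\cdot|_*$. Then

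$$\mathcal V'(y)=\min\Big\{\tfrac12|u|^2+\tfrac12|\mathbf Ay-\mathbf m-\mathbf W\varphi(x)|^2:\ x=\mathbf Pu+\mathbf T\varphi(x)\Big\}.$$

Here $\mathbf A$ is an isometry, $|\mathbf m|\le c\sqrt n$, $\|\mathbf P\|\le1$, and $\mathbf T$ is a direct sum of copies of $T$. On each leaf $\mathbf W$ is $R'^{-1/2}(W_0,\dots,W_0)$, so $\|\mathbf W\|\le B$.

Replace the constraint by the penalty $|x-\mathbf Pu-\mathbf T\varphi(x)|^2/(2\varepsilon^2)$. The penalized minimum is at most $\mathcal V'\le cn$. At its minimizer, $|u|\le c\sqrt n$ and the constraint is violated by at most $c\varepsilon\sqrt n$. By (3), $x$ is within $c\varepsilon\sqrt n$ of the exact solution for that $u$. So the two minima differ by at most $c\varepsilon n$, and the minimizer lies in a ball of radius $c\sqrt n$.

Lemma B.1 now applies to the variable $(u,x)$, with $\kappa_0=\sqrt\Omega/\delta$ and $K_0=c/\varepsilon$. Rescaling $\varepsilon$ proves the claim for $\mathcal L$.

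For $\mathcal E$, take a state $z^\circ$ with $F(z^\circ;0)\le Bn$ and put $\varphi(x)=f(z^\circ+x)-f(z^\circ)$. Then $F(z^\circ+x;y)$ has the form of Lemma B.1. Its minimizer has $|x-T\varphi(x)|\le c\sqrt n$, hence $|x|\le c\sqrt n$ by (3). ∎

### B.6 Weak units send few messages

Call $S\subset\mathbb B^k$ **light** if

$$S=\{A\lambda:\ |\lambda|\le1,\ |\lambda|_1\le\kappa\sqrt n\},$$

where $\|A\|\le1$ and $A$ has any number of columns, each of norm at most $\tau$. Put

$$\omega=\kappa\sqrt\tau+\sqrt{k/n}\,e^{-1/(4\tau)}+\tau,\qquad m=\lceil k^2/(n\tau^2)\rceil .$$

**Lemma B.5** (Containers). Suppose $\delta n\ge3$, and $\omega^2$ is at most a small absolute constant times $\delta\varepsilon^2$. There is a list of at most $m(3/\varepsilon)^{km}$ sets $\tilde S\subset\mathbb B^k$, each of at most $e^{\delta n}$ points, such that every light set lies within distance $5\varepsilon$ of one of them.

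*Proof.* **Tuples have small width.** Let $\mathcal K$ be the union of $S^m$ over all light $S$. Take standard Gaussians $\gamma_1,\dots,\gamma_m\in\mathbb R^k$, and let $t=\tau^{-1/2}$. For columns $A_i$ with unit directions $\hat A_i$,

$$\langle\gamma_a,A\lambda\rangle\le\tau t\kappa\sqrt n+\Big(\sum_i|A_i|^2\big(|\langle\hat A_i,\gamma_a\rangle|-t\big)_+^2\Big)^{1/2}.$$

Sum over $a$, and use Cauchy–Schwarz and $\sum_i|A_i|^2\le k$. The Gaussian width of $\mathcal K$ is then at most $m\kappa\sqrt{n\tau}+\sqrt{mk}\;\mathbb EX$, where

$$X=\sup_{|u|=1}\Big(\sum_a\big(|\langle u,\gamma_a\rangle|-t\big)_+^2\Big)^{1/2}=\sup_{|u|=1,\ |v|\le1}\Big(\sum_av_a\langle u,\gamma_a\rangle-t|v|_1\Big).$$

On this index set, $|v\otimes u-v'\otimes u'|^2\le|v-v'|^2+|u-u'|^2$. So (T3) compares the process with $\langle v,\xi\rangle+\langle u,\xi'\rangle-t|v|_1$. Since $\mathbb E(|\xi_1|-t)_+^2\le e^{-t^2/2}$, this gives $\mathbb EX\le\sqrt m\,e^{-t^2/4}+\sqrt k$.

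The width is therefore at most $m\sqrt n\,\omega$. By (T3), $\mathcal K$ has an $\varepsilon\sqrt m/2$-cover $\mathcal C$ with $|\mathcal C|\le e^{\delta nm/2}$.

**Voting.** Let $\beta=e^{-\delta n}$, and fix an $\varepsilon$-net of $\mathbb B^k$ with at most $(3/\varepsilon)^k$ points. Take any sequence $p_1,\dots,p_j$ of net points with $0\le j<m$. Give each $\sigma\in\mathcal C$ the weight

$$\beta^{\#\{a\le j:\ |\sigma_a-p_a|>2\varepsilon\}}.$$

Call a net point $p$ popular if the $\sigma$ with $|\sigma_{j+1}-p|\le2\varepsilon$ carry at least a fraction $\beta$ of the weight. Let $\tilde S(p_1,\dots,p_j)$ be a maximal set of popular points at mutual distances above $4\varepsilon$. It has at most $1/\beta$ points. These sets form the list.

Fix a light $S$ and start from the empty sequence. If some $s\in S$ is farther than $5\varepsilon$ from the current $\tilde S$, its nearest net point is unpopular. Append that net point. The total weight is multiplied by at most $2\beta$.

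Suppose this happens $m$ times, with points $s_1,\dots,s_m$. Some $\sigma\in\mathcal C$ has $|\sigma_a-s_a|>\varepsilon$ for at most $m/4$ indices, so its final weight is at least $\beta^{m/4}$. Then $\beta^{m/4}\le(2\beta)^m\beta^{-m/2}$, that is, $e^{\delta n/4}\le2$. This contradicts $\delta n\ge3$. So the process stops at a listed set that serves $S$. ∎

### B.7 Proof of Theorem 3.3

We may assume that $1/\varepsilon$ is an integer. Put $J=\varepsilon^{-2}$, $\delta=\varepsilon^4/10$ and $k=(10/\tau^2)^{2J+1}n$. Since $k/n$ is polynomial in $1/\tau$, we have $\omega\to0$ as $\tau\to0$. Fix $\tau=\tau(\kappa,\varepsilon)$, the reciprocal of an integer, so that Lemma B.5 applies for large $n$. Both $k$ and $m$ are then $O_{\kappa,\varepsilon}(n)$.

**Shells.** Fix a landscape. We build subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $\mathbb R^{d'}$, with orthogonal projections $\Pi_j$. Let

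$$Z_j=\mathbb R^n\oplus\mathbb R\oplus V_j\oplus V_j,\qquad I_j=\{i:\ |\Pi_je_i|>\tau\}.$$

Let $V_{j+1}$ be spanned by $V_j$, the basis vectors $e_i$ with $i\in I_j$, and the third and fourth blocks of the vectors in $MZ_j$. Then $MZ_j\subset Z_{j+1}$, the sets $I_j$ increase, and $|I_j|\le\tau^{-2}\dim V_j$. By induction, $\dim V_j\le(10/\tau^2)^jn$.

Write $x_I$ for $x$ with the coordinates outside $I$ set to zero. By pigeonhole, every $x\in\mathbb B^{d'}$ has a level $j\in\{0,2,\dots,2J-2\}$ with

$$|(\Pi_{j+2}-\Pi_j)x|^2+|x_{I_{j+2}\setminus I_j}|^2\le2\varepsilon^2.\tag8$$

**The core.** For $v\in V_j$ with $|v|\le1$, put $\zeta=(y,1,v,g(v)_{I_j})\in Z_{j+1}$ and

$$Q_j(y,v)=\langle\zeta,M\zeta\rangle,\qquad q_j(y,v)=\big(v,[M\zeta]_4\big)\in V_j\oplus V_{j+2}.$$

Here $[\cdot]_4$ is the fourth block, and $|q_j|\le3$. Choose orthonormal bases and regard $V_j\oplus V_{j+2}$ as a subspace of $\mathbb R^k$.

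Let $S_j$ be the light set with columns $(\Pi_je_i,0)$ for $i\notin I_j$ and $(0,\Pi_{j+2}e_i)$ for $i\notin I_{j+2}$. Write $h_j(q)=\max_{s\in S_j}\langle s,q\rangle$.

**Exchange.** Let $x$ satisfy (8), and split it as $v=\Pi_jx$ and $w=x-v$. Take any $y,y'\in\mathbb B^n$ and any $v'\in V_j$ with $|v'|\le1$. Put $x'=v'+w$ and $\theta=h_j(q_j(y',v')-q_j(y,v))\le6$. We claim that, for an absolute constant $c_0$,

$$Q(y',x')-Q(y,x)\le Q_j(y',v')-Q_j(y,v)+c_0(\varepsilon+\theta).\tag9$$

First let $u=(v'-v)_{I_j^c}$. By the definition of $\theta$, we have $\langle\lambda,u\rangle\le\theta$ whenever $|\lambda|\le1$ and $|\lambda|_1\le\kappa\sqrt n$. By duality, $u=u'+u''$ with $|u'|+\kappa\sqrt n\,|u''|_\infty\le\theta$. In particular $|u''|\le8$. By (1),

$$|g_i(x_i+u_i'')-g_i(x_i)|\le\theta(|x_i|+|u_i''|).$$

Since $g$ is 1-Lipschitz, this gives $|(g(x')-g(x))_{I_j^c}|\le10\theta$.

Next, (8) gives $|w_{I_j}|\le|\Pi_{j+2}w|=O(\varepsilon)$ and $|g(x)_{I_{j+2}\setminus I_j}|=O(\varepsilon)$. Put $o=(0,0,w,g(x)_{I_{j+2}^c})$, and let $\zeta'$ be the core vector of $(y',v')$. The last three estimates show that

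$$p(y,x)=\zeta+o+O(\varepsilon),\qquad p(y',x')=\zeta'+o+O(\varepsilon+\theta).$$

Expanding the quadratic form leaves only the cross term $2\langle M(\zeta'-\zeta),o\rangle$ to bound. The vector $M(\zeta'-\zeta)$ lies in $Z_{j+2}$, so its pairing with $w$ is $O(\varepsilon)$. Its pairing with $g(x)_{I_{j+2}^c}$ is at most $\theta$, because (1) gives $|g(x)|\le1$ and $|g(x)|_1\le\kappa\sqrt n$. This proves (9).

**Counting cores.** In coordinates, $(Q_j,q_j)$ is determined by the following data:

- the contraction $v\mapsto v_{I_j}$;
- two contractions that act on $(y,1,v,g(v)_{I_j})$;
- at most $k$ functions $g_i$, each 1-Lipschitz on $[-1,1]$ and zero at $0$.

All matrix dimensions are at most $k$. Take $\varepsilon$-nets of the contractions in spectral norm, of size $(3/\varepsilon)^{k^2}$ each. Take $\varepsilon/\sqrt k$-nets of the functions in supremum norm, of size $\exp O(\sqrt k/\varepsilon)$ each.

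This gives a fixed list of $\exp O(k^2/\varepsilon)$ pairs $(\tilde Q,\tilde q)$. One of them is uniformly within $O(\varepsilon)$ of $(Q_j,q_j)$. All are $O(1)$-Lipschitz in $y$ and have $|\tilde q|\le3$.

**Messages.** Take a container $\tilde S_j$ for $S_j$ from Lemma B.5, and put $\tilde h_j(q)=\max_{s\in\tilde S_j}|\langle s,q\rangle|$. Then $h_j(q)\le\tilde h_j(q)+5\varepsilon|q|$. A *message* is $\varepsilon$ times a sum of at most $9/\varepsilon^2$ elements of $\pm\tilde S_j$.

Every $q$ with $|q|\le3$ has a message $\mu$ with $\tilde h_j(q-\mu)\le\varepsilon$. To find it, start at $\mu=0$ and add $\varepsilon s$ whenever some $s\in\pm\tilde S_j$ has $\langle s,q-\mu\rangle>\varepsilon$. Each such step lowers $|q-\mu|^2$ by at least $\varepsilon^2$.

**The family.** For each level $j$, radius $r\in\{0,\varepsilon,\dots,1\}$ and message $\mu$, define

$$\psi_{j,r,\mu}(y)=\min_{v\in V_j,\ |v|\le r}\Big[\tilde Q_j(y,v)+c_0\,\tilde h_j\big(\tilde q_j(y,v)-\mu\big)\Big].$$

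These functions are $O(1)$-Lipschitz and form $\Gamma$. For large $n$,

$$|\Gamma|\le J(1+1/\varepsilon)(3e^{\delta n})^{9/\varepsilon^2}\le e^{\varepsilon^2n}.$$

The family depends only on $J$ listed cores and $J$ listed containers. So there are at most $e^{Cn^2}$ families.

**Approximation.** Put $c_\psi=\sup_y(\Phi(y)-\psi(y))$, so that $\Phi\le\min_\psi(\psi+c_\psi)$.

For the converse, fix $y$, a minimizer $x$ and a level $j$ satisfying (8). Let $v=\Pi_jx$ and $r=\varepsilon\lceil|v|/\varepsilon\rceil$, and let $\mu$ be a message for $\tilde q_j(y,v)$. Then $\psi=\psi_{j,r,\mu}$ satisfies $\psi(y)\le Q_j(y,v)+O(\varepsilon)$.

For any $y'$, let $v'$ attain $\psi(y')$. Then $|x'|\le1+\varepsilon$, so $\Phi(y')\le Q(y',x')+O(\varepsilon)$. Also $\theta\le\tilde h_j(\tilde q_j(y',v')-\mu)+O(\varepsilon)$. By (9),

$$\Phi(y')\le\Phi(y)-Q_j(y,v)+\psi(y')+O(\varepsilon).$$

Hence $c_\psi\le\Phi(y)-Q_j(y,v)+O(\varepsilon)$, and $\psi(y)+c_\psi\le\Phi(y)+O(\varepsilon)$. This is (2). ∎

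### B.8 Proof of Theorem 4.1

Throughout, $\frac1{nN}\sum_a|y_a|^2\to1$ in probability. The Jacobian of the stacked prediction errors has norm at most $1+\max_l\|W_l\|$, which gives the stated bound on $H$.

**(a)** Let the columns of $W_0$ be an orthonormal basis of the span of the data, with projection $\Pi$. Put $W_1=0$, $b_1=t\mathbf 1$ and $b_0=-tW_0\mathbf 1$. As $t\to\infty$ the network becomes linear, and by dominated convergence

$$\mathcal L(y)\to\tfrac12|y|^2-\tfrac14|\Pi y|^2+\tfrac N2\log2,$$

both pointwise and in held-out mean. The limiting gap is $(n-N)/(4n)+o(1)\ge1/8-o(1)$. Take $t$ large.

**(b)** Layer 1 has units $(i,\sigma,\omega)\in[n]\times\{\pm1\}\times\{\pm1\}^N$, and layer 2 has $N$ units. With $\hat y_a=y_a/|y_a|$, put

$$W_0e_{i\sigma\omega}=\frac{4\sigma e_i}{2^{(N+1)/2}},\qquad(W_1)_{i\sigma\omega,\,a}=\frac{4\omega_a(\sigma\hat y_{ai})_+}{2^{N/2}},\qquad b_2=-\frac{\sqrt n}{50}\mathbf 1,\qquad b_0=b_1=0 .$$

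Then $W_0W_0^\top=16I$, $W_1^\top W_1=16I$ and $\mathcal E(0)=0$. The map $o(t)=W_0f(W_1t)$ is 16-Lipschitz, and $o(se_a)=4\sqrt2\,s\hat y_a$ for $s\ge0$.

For a training point, raise top unit $a$ to $s=|y_a|/(4\sqrt2)$ and leave every other prediction error at zero. This gives

$$\mathcal E(y_a)\le\tfrac12\big(|y_a|/(4\sqrt2)+\sqrt n/50\big)^2 .$$

The mean training energy is therefore at most $(0.0194+o(1))n$.

For a fresh $y$, consider any state with $F\le n$. The vector $t=f(z^2)$ has at most $5000$ nonzero entries and $|t|^2\le2n$, so $|t|_1\le100\sqrt n$. With $r=z^1-W_1t$,

$$F\ge\tfrac12\big(|y-o(t)|-4|r|\big)_+^2+\tfrac12|r|^2\ge\frac{|y-o(t)|^2}{34}\ge\frac{|y|^2-2\langle y,o(t)\rangle}{34}.$$

Hence $\mathcal E(y)\ge\min\{n,|y|^2/34\}-\frac1{17}\sup_t\langle y,o(t)\rangle$, with the supremum over $|t|_1\le100\sqrt n$. By (T3) and (T1), that supremum has mean at most $1600\sqrt{2n\log2N}$. The held-out energy is thus at least $(0.0294-O(\sqrt{c_1})-o(1))n$. Take $c_1$ small.

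**(c)** Put $W_1=0$, $W_0=(y_1,\dots,y_N)$, $b_0=0$ and $b_1=-\lambda\mathbf 1$ with $\lambda=\sqrt{2\log2N}$. With probability at least $1/2$, all first-layer units other than $a$ are off. Independently, unit $a$ lies in $[1,1+1/(1+|y_a|)]$ with probability at least

$$\frac{e^{-(\lambda+2)^2/2}}{\sqrt{2\pi}\,(1+|y_a|)}.$$

On these two events $|y_a-G|\le1$. So this network has mean training loss at most $\log N+o(n)\le n/4+o(n)$.

Every model has held-out loss at least $n/2$, because cross-entropy is at least entropy. A network within $n/20$ of the optimal training loss therefore has gap at least $\frac12-\frac14-\frac1{20}-o(1)>\frac16$. ∎
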